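# A SHORT CONVERGENCE PROOF FOR A SMOOTHING METHOD IN DISTRIBUTIONALLY ROBUST NONLINEAR OPTIMIZATION

Claude

*Autonomous unpublished manuscript*

**Abstract.** Milz and Ulbrich approximate moment-based distributionally robust optimization problems (DROPs) using quadratic models, smooth the resulting semidefinite and trust-region value functions, and apply a homotopy method. Their main theorem states that, for continuously differentiable model coefficients and vanishing smoothing parameters and tolerances, each accumulation point of the primal-dual iterates is a KKT-tuple of the approximated DROP. We give a short, self-contained proof of this theorem for the same algorithm and the same smoothing functions. These functions are convex in the model coefficients, and a single test vector bounds the smoothing error of the trust-region problem. Gradient consistency then follows from the subgradient inequality. The proof needs neither a dual barrier problem nor a distinction between the easy and the hard case of the trust-region problem. It also improves a constant in the error estimate.

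**Key words.** distributionally robust optimization, trust-region problem, smoothing functions, gradient consistency, convex composite functions

**AMS subject classifications.** 90C26, 90C30, 90C46, 49J52

## 1. Introduction

We study the approximated distributionally robust optimization problem (DROP) of Milz and Ulbrich [10],

$$
\min_{x\in\mathbb R^n}\ \sup_{P\in\mathcal P}\mathbb E_P[m_0(x,\xi)]\quad\text{s.t.}\quad \sup_{P\in\mathcal P}\mathbb E_P[m_j(x,\xi)]\le 0,\quad j\in J\setminus\{0\},\tag{1.1}
$$

where $J$ is a finite index set containing $0$, and

$$
m_j(x,\xi)=a_j(x)+b_j(x)^T(\xi-\bar\mu)+\tfrac12(\xi-\bar\mu)^TC_j(x)(\xi-\bar\mu).
$$

The set $\mathcal P$ consists of the distributions $P$ on $\mathbb R^p$ that satisfy

$$
\begin{gathered}
\|\bar\Sigma^{-1/2}(\mathbb E_P[\xi]-\bar\mu)\|_2\le\Delta,\qquad \bar\Sigma_0\preccurlyeq\operatorname{Cov}_P[\xi]\preccurlyeq\bar\Sigma_1,\\
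\ln\mathbb E_P[\exp(y^T(\xi-\mathbb E_P[\xi]))]\le\tfrac12y^T\bar\Sigma_1y\quad\text{for all }y\in\mathbb R^p.
\end{gathered}
$$

We work under the following hypothesis.

**Assumption 1.1.** *We have $\Delta>0$, $\bar\Sigma\succ0$, and $0\preccurlyeq\bar\Sigma_0\preccurlyeq\bar\Sigma_1$. For some $q\ge1$ and each $j\in J$, the mappings $a_j:\mathbb R^n\to\mathbb R$, $b_j:\mathbb R^n\to\mathbb R^p$, and $C_j:\mathbb R^n\to\mathbb S^p$ are of class $C^q$.*

The expectations in (1.1) depend only on the mean and the covariance of $P$, and each admissible pair of these is realized by a normal distribution in $\mathcal P$. The $j$th supremum therefore equals $F_j(x)=\varphi_j(x)+\psi_j(x)$, where

$$
\varphi_j(x)=\max\{\tfrac12C_j(x)\bullet\Sigma:\ \bar\Sigma_0\preccurlyeq\Sigma\preccurlyeq\bar\Sigma_1\}\tag{1.2}
$$

is the value of a semidefinite program (SDP), and

$$
\psi_j(x)=a_j(x)+\max\{b_j(x)^Td+\tfrac12d^TC_j(x)d:\ \|\bar\Sigma^{-1/2}d\|_2\le\Delta\}\tag{1.3}
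$$

is the value of a trust-region problem (TRP).

In [10], these functions are smoothed and the smoothing parameters are driven to zero. The main theorem [10, Thm. 6.2] states that every accumulation point of the resulting primal-dual iterates is a KKT-tuple of (1.1). Its hypotheses are Assumption 1.1 and $\bar\Sigma_0\prec\bar\Sigma_1$. The scheme is also treated in [9] and is extended to PDE-constrained problems in [11]. Our comparison is with the proof in [10], the only one we have examined.

Most of that proof concerns (1.3), which is smoothed by a TRP with two additional variables. The smoothing error is estimated through a barrier problem for the Lagrangian dual. For gradient consistency, limits of primal-dual solutions and of eigenvectors are computed, and the easy and the hard case of the TRP are treated separately. In the hard case, the limiting gradient is written as an explicit convex combination of subgradients. The SDP requires a second argument, based on the subdifferential calculus of spectral functions.

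We replace these steps by two observations. First, both smoothed value functions are *convex in the coefficients* $(a,b,C)$, even though the TRP is nonconvex and the dependence on $x$ is arbitrary. Second, the additional variable that carries the smoothed largest eigenvalue can be absorbed into a leading eigendirection, which bounds the smoothing error directly. After that, one subgradient inequality treats the SDP and the TRP together, and the limiting gradients never have to be computed. We obtain the convergence theorem under Assumption 1.1 alone (Theorem 5.2), together with $C^q$-regularity and gradient consistency (Theorem 5.1).

The passage to the limit for convex approximations is classical; see [14, Thm. 24.5] and Attouch's theorem [15, Thm. 12.35]. For convex composite functions, it has been developed by Burke and Hoheisel [4] and Royset [16, Thm. 2.4]. Definition 2.1 is a variant of a notion of Beck and Teboulle [1], and inequality (2.4) appears, for example, in [17, Prop. 2.2]. These works presuppose a convex approximation or construct their own. Our contribution is the short verification that the lifted TRP of [10] is one. For the error estimate, we use the known fact that appending a coordinate with the extreme eigenvalue leaves the value of a TRP unchanged; see Burer and Kılınç-Karzan [3, sect. 6.2], and [2] for the underlying choice of signs. We prove all of these facts in the form needed, and no result of [10] is used.

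**Outline of the paper.** Section 2 states the homotopy method and the limit lemma. Sections 3 and 4 verify the hypotheses of this lemma for the SDPs and the TRPs. The convergence theorem is proved in section 5, and section 6 concludes.

**Notation.** We equip the space $\mathbb S^p$ of symmetric $p\times p$ matrices with the trace inner product $\bullet$ and the semidefinite order $\preccurlyeq$. The eigenvalues of $A\in\mathbb S^p$ are $\lambda_{\max}(A)=\lambda_1(A)\ge\dots\ge\lambda_p(A)$, and $A^+$ is its pseudoinverse. We write $(z)_+=\max\{0,z\}$ and $\mathbb R_{++}=(0,\infty)$. The adjoint of a derivative $DM(x)$ is $DM(x)^*$. For a locally Lipschitz function $\phi$, Clarke's directional derivative and subdifferential [7] are

$$
\phi^\circ(x;d)=\limsup_{x'\to x,\ r\to0^+}\frac{\phi(x'+rd)-\phi(x')}{r},\qquad
\partial\phi(x)=\{z:\ z^Td\le\phi^\circ(x;d)\text{ for all }d\}.
$$

## 2. Smoothed DROPs, the homotopy method and convex smoothings

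A pair $(\bar x,\bar\vartheta)\in\mathbb R^n\times\mathbb R^{|J|-1}$ is a *KKT-tuple* of (1.1) if

$$
0\in\partial F_0(\bar x)+\sum_{j\ne0}\bar\vartheta_j\partial F_j(\bar x),\qquad
F_j(\bar x)\le0,\quad\bar\vartheta_j\ge0,\quad\bar\vartheta_jF_j(\bar x)=0\quad(j\ne0).\tag{2.1}
$$

The smoothed DROP with parameter $t\in\mathbb R^3_{++}$ has the objective $\widetilde F_0(\cdot;t)$ and the constraints $\widetilde F_j(\cdot;t)\le0$, $j\neq0$, where $\widetilde F_j$ is given in (5.1). We call $(x,\vartheta)$ an *$\varepsilon$-KKT-tuple* of this problem if

$$
\Big\|\nabla_x\widetilde F_0(x;t)+\sum_{j\ne0}\vartheta_j\nabla_x\widetilde F_j(x;t)\Big\|_\infty\le\varepsilon,\qquad
|\min\{-\widetilde F_j(x;t),\vartheta_j\}|\le\varepsilon\quad(j\ne0).\tag{2.2}
$$

The method below is [10, Alg. 3.1] with zero stopping thresholds, as in [10, Thm. 6.2].

**Algorithm 2.1** (homotopy method). Fix $t^0\in\mathbb R^3_{++}$, $\varepsilon_0>0$, and $\rho\in(0,1)$. For $k=0,1,\dots$:

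1. Find $(x^k,\vartheta^k)$ satisfying (2.2) with $t=t^k$ and $\varepsilon=\varepsilon_k$.
2. Select $t^{k+1}$ with $0<t^{k+1}\le\rho t^k$ componentwise, and put $\varepsilon_{k+1}=\rho\varepsilon_k$.

Our analysis uses a single property of the smoothed functions.

**Definition 2.1.** *Let $Y$ be a finite-dimensional Euclidean space and let $\Phi:Y\to\mathbb R$. A family of functions $\Phi_t:Y\to\mathbb R$, $t\in\mathbb R^m_{++}$, is a* convex smoothing *of $\Phi$ with* gap *$\delta(t)$ if each $\Phi_t$ is convex and of class $C^\infty$, and*

$$
\Phi\le\Phi_t\le\Phi+\delta(t),\qquad\delta(t)\to0\quad\text{as}\quad t\to0.\tag{2.3}
$$

**Lemma 2.2.** *Let $(\Phi_t)$ be a convex smoothing of $\Phi$, and let $M:\mathbb R^n\to Y$ be of class $C^q$, $q\ge1$. Put $\phi=\Phi\circ M$ and $\tilde\phi(\cdot;t)=\Phi_t\circ M$. Then the following statements hold.*

1. *The function $\phi$ is locally Lipschitz, and $\tilde\phi(\cdot;t)$ is of class $C^q$. If $(x^k,t^k)\to(x,0)$, then $\tilde\phi(x^k;t^k)\to\phi(x)$.*
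2. *If $(x^k,t^k)\to(x,0)$, then the sequence $(\nabla_x\tilde\phi(x^k;t^k))$ is bounded and its accumulation points lie in $\partial\phi(x)$.*
3. *Gradient consistency [6] holds: for each $x$, we have $\partial\phi(x)=\operatorname{conv}Z(x)$, where $Z(x)$ is the set of all limits of $\nabla_x\tilde\phi(x^k;t^k)$ along sequences $(x^k,t^k)\to(x,0)$.*

*Proof.* 1. As a limit of convex functions, $\Phi$ is convex. Being finite, it is locally Lipschitz. The assertions now follow from (2.3) and the chain rule.

2. Put $y^k=M(x^k)$, $y=M(x)$, and $w^k=\nabla\Phi_{t^k}(y^k)$. For every $h\in Y$, convexity and (2.3) give

$$
\langle w^k,h\rangle\le\Phi_{t^k}(y^k+h)-\Phi_{t^k}(y^k)\le\Phi(y^k+h)-\Phi(y^k)+\delta(t^k).\tag{2.4}
$$

The right-hand side tends to $\Phi(y+h)-\Phi(y)$. Letting $h$ run through a basis and its negative, we see that $(w^k)$ is bounded. Hence $\nabla_x\tilde\phi(x^k;t^k)=DM(x^k)^*w^k$ is bounded, and each of its accumulation points has the form $z=DM(x)^*w$, where

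$$
\langle w,h\rangle\le\Phi(y+h)-\Phi(y)\quad\text{for all }h\in Y.
$$

Insert $h=M(x+rd)-M(x)$, divide by $r$, and let $r\to0^+$. This gives $z^Td\le\phi^\circ(x;d)$ for every $d$, that is, $z\in\partial\phi(x)$.

3. By part 2, $\operatorname{conv}Z(x)$ is contained in the bounded convex set $\partial\phi(x)$. A diagonal argument shows that $Z(x)$ is closed, so $\operatorname{conv}Z(x)$ is compact. By the separation theorem, it suffices to find, for each $d$, some $z\in Z(x)$ with $z^Td=\phi^\circ(x;d)$.

Choose $x^k\to x$ and $r_k\to0^+$ that realize the upper limit $\phi^\circ(x;d)$, and choose $t^k\to0$ with $\delta(t^k)\le r_k^2$. The mean value theorem and (2.3) provide points $u^k$ between $x^k$ and $x^k+r_kd$ such that

$$
\Big|\nabla_x\tilde\phi(u^k;t^k)^Td-\frac{\phi(x^k+r_kd)-\phi(x^k)}{r_k}\Big|\le r_k.
$$

By part 2, these gradients have an accumulation point, and it is the required $z$. ∎

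Part 3 is not needed for the convergence theorem. Its inclusion $\partial\phi(x)\subset\operatorname{conv}Z(x)$ is known for general smoothing functions; cf. [5, Lem. 3.1].

## 3. Convex smoothing of the SDPs

For $A\in\mathbb S^p$ and $\tau,\eta>0$, we define

$$
W(A)=\sum_{i=1}^p(\lambda_i(A))_+,\qquad
W_\tau(A)=\tau\sum_{i=1}^p\ln\big(1+e^{\lambda_i(A)/\tau}\big),\qquad
E_\eta(A)=\eta\ln\sum_{i=1}^pe^{\lambda_i(A)/\eta}.
$$

The function $E_\eta$ enters in section 4. The next lemma collects standard facts; cf. [8, 13].

**Lemma 3.1.** *The family $(W_\tau)$ is a convex smoothing of $W$ with gap $\tau p\ln2$. The family $(E_\eta)$ is a convex smoothing of $\lambda_{\max}$ with gap $\eta\ln p$.*

*Proof.* Smoothness follows from the formulas

$$
W_\tau(A)=\tau\ln\det(I+e^{A/\tau}),\qquad E_\eta(A)=\eta\ln\operatorname{tr}e^{A/\eta}.
$$

The bounds (2.3) follow from $e^{(z)_+}\le1+e^z\le2e^{(z)_+}$ and $\max_ie^{z_i}\le\sum_ie^{z_i}\le p\max_ie^{z_i}$.

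For convexity, we use Peierls' inequality: for each convex $f:\mathbb R\to\mathbb R$,

$$
\sum_if(\lambda_i(A))=\max\Big\{\sum_if(u_i^TAu_i):\ (u_i)\text{ is an orthonormal basis of }\mathbb R^p\Big\}.\tag{3.1}
$$

Indeed, let $(v_l)$ be an orthonormal eigenbasis of $A$. Jensen's inequality gives $f(u_i^TAu_i)\le\sum_l(u_i^Tv_l)^2f(\lambda_l(A))$. Summing over $i$ proves "$\ge$", and $u_i=v_i$ gives equality.

By (3.1), $W_\tau$ is a maximum of convex functions of $A$. Likewise, $E_\eta(A)$ is the maximum over $(u_i)$ of $\eta\ln\sum_i\exp(u_i^TAu_i/\eta)$, and this expression is convex in $A$ by Hölder's inequality. ∎

Put $R=(\bar\Sigma_1-\bar\Sigma_0)^{1/2}$. For invertible $R$, the following formula is a consequence of [18, Thm. 2.2].

**Proposition 3.2.** *Under Assumption 1.1, we have $\varphi_j(x)=\frac12C_j(x)\bullet\bar\Sigma_0+\frac12W(RC_j(x)R)$.*

*Proof.* The feasible set of (1.2) is $\{\bar\Sigma_0+RUR:\ 0\preccurlyeq U\preccurlyeq I\}$. One inclusion is clear. For the other, a matrix $X$ with $0\preccurlyeq X\preccurlyeq R^2$ vanishes on the null space of $R$. Hence $X=RUR$ for $U=R^+XR^+$, and $0\preccurlyeq U\preccurlyeq R^+R^2R^+\preccurlyeq I$.

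Let $(v_i)$ be an orthonormal eigenbasis of $G=RC_j(x)R$. For $0\preccurlyeq U\preccurlyeq I$, we have

$$
C_j(x)\bullet RUR=\sum_i\lambda_i(G)\,v_i^TUv_i\le W(G).
$$

Equality holds when $U$ is the orthogonal projector onto the span of the $v_i$ with $\lambda_i(G)>0$. ∎

The smoothing function of $\varphi_j$ in [10, eq. (4.3)] is

$$
\tilde\varphi_j(x;\tau)=\tfrac12C_j(x)\bullet\bar\Sigma_0+\tfrac12W_\tau(RC_j(x)R).\tag{3.2}
$$

## 4. Convex smoothing of the TRPs

For $(g,A)\in\mathbb R^p\times\mathbb S^p$ and $\nu,\eta>0$, we put $Q(s)=g^Ts+\frac12s^TAs$ and define

$$
T(g,A)=\max\{Q(s):\ \|s\|_2\le\Delta\},
$$

$$
T_{\nu,\eta}(g,A)=\max\big\{Q(s)+\sqrt{2\nu}\,(\alpha+\beta)+\tfrac12\beta^2E_\eta(A):\ \|s\|_2^2+\alpha^2+\beta^2\le\Delta^2\big\}.\tag{4.1}
$$

The substitution $d=\bar\Sigma^{1/2}s$ in (1.3) gives

$$
\psi_j(x)=a_j(x)+T\big(\bar\Sigma^{1/2}b_j(x),\,\bar\Sigma^{1/2}C_j(x)\bar\Sigma^{1/2}\big).\tag{4.2}
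$$

Its smoothing function is

$$
\tilde\psi_j(x;\nu,\eta)=a_j(x)+T_{\nu,\eta}\big(\bar\Sigma^{1/2}b_j(x),\,\bar\Sigma^{1/2}C_j(x)\bar\Sigma^{1/2}\big).\tag{4.3}
$$

This is the function in [10, eq. (5.54)], written as a maximum with $\tilde s=(s,-\alpha,-\beta)$.

**Theorem 4.1.** *For $\Delta>0$, the family $(T_{\nu,\eta})$ is a convex smoothing of $T$ with gap $2\Delta\sqrt\nu+\frac12\Delta^2\eta\ln p$.*

*Proof.* 1. *Convexity.* For fixed $(s,\alpha,\beta)$, the objective in (4.1) is an affine function of $(g,A)$ plus a nonnegative multiple of the convex function $E_\eta$. The feasible set does not depend on $(g,A)$. Thus $T_{\nu,\eta}$ is a maximum of convex functions.

2. *Error estimate.* Taking $\alpha=\beta=0$ shows $T\le T_{\nu,\eta}$. For the upper bound, let $(s,\alpha,\beta)$ be feasible in (4.1). Let $u$ be a unit eigenvector for $\lambda_{\max}(A)$, with its sign chosen so that $g^Tu\ge0$. Write $s=s_\perp+\sigma u$ with $s_\perp\perp u$, and set

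$$
\hat s=s_\perp+\sqrt{\sigma^2+\beta^2}\,u.
$$

Then $\|\hat s\|_2^2=\|s\|_2^2+\beta^2\le\Delta^2$, and

$$
Q(\hat s)-Q(s)=\big(\sqrt{\sigma^2+\beta^2}-\sigma\big)g^Tu+\tfrac12\beta^2\lambda_{\max}(A)\ge\tfrac12\beta^2\lambda_{\max}(A).
$$

Hence $Q(s)+\frac12\beta^2\lambda_{\max}(A)\le T(g,A)$. Moreover, $\alpha+\beta\le\sqrt2\Delta$, $\beta^2\le\Delta^2$, and $E_\eta(A)\le\lambda_{\max}(A)+\eta\ln p$. The objective in (4.1) is therefore at most $T(g,A)+2\Delta\sqrt\nu+\frac12\Delta^2\eta\ln p$.

3. *Smoothness.* We use the classical secular equation; cf. [12]. With $z=(s,\alpha,\beta)$, the objective in (4.1) is $\widehat Q(z)=\hat g^Tz+\frac12z^T\widehat Az$, where

$$
\hat g=(g,\sqrt{2\nu},\sqrt{2\nu}),\qquad\widehat A=\operatorname{Diag}(A,0,E_\eta(A)).
$$

Since $E_\eta\ge\lambda_{\max}$, the largest eigenvalue of $\widehat A$ is $\ell=(E_\eta(A))_+$. For $\kappa>\ell$, put $z(\kappa)=(\kappa I-\widehat A)^{-1}\hat g$. In terms of an orthonormal eigenbasis $(v_i)$ of $A$,

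$$
\|z(\kappa)\|_2^2=\sum_{i=1}^p\frac{(v_i^Tg)^2}{(\kappa-\lambda_i(A))^2}+\frac{2\nu}{\kappa^2}+\frac{2\nu}{(\kappa-E_\eta(A))^2}.
$$

This function of $\kappa$ has a negative derivative on $(\ell,\infty)$. It tends to $\infty$ as $\kappa\to\ell^+$, because of the last two terms, and to $0$ as $\kappa\to\infty$. Hence $\|z(\kappa)\|_2^2=\Delta^2$ has exactly one solution $\kappa^*>\ell$.

The vector $(\kappa I-\widehat A)^{-1}\hat g$ is a $C^\infty$ function of $(g,A,\kappa)$ on the open set where $\kappa>(E_\eta(A))_+$. By the implicit function theorem and uniqueness, $\kappa^*$ and $z^*=z(\kappa^*)$ are $C^\infty$ functions of $(g,A)$. Finally, substituting $\hat g=(\kappa^*I-\widehat A)z^*$ shows that, for $\|z\|_2\le\Delta$,

$$
\widehat Q(z^*)-\widehat Q(z)=\tfrac12(z-z^*)^T(\kappa^*I-\widehat A)(z-z^*)+\tfrac12\kappa^*(\Delta^2-\|z\|_2^2)\ge0.
$$

Thus $T_{\nu,\eta}(g,A)=\widehat Q(z^*)$, which is of class $C^\infty$. ∎

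*Remark 4.2.* The estimate [10, eq. (5.31)] has $2\Delta\sqrt{2\nu}$ in place of $2\Delta\sqrt\nu$. For $p\ge2$, neither coefficient in Theorem 4.1 can be reduced. Indeed, $T(0,0)=0$, while the points $(0,\Delta/\sqrt2,\Delta/\sqrt2)$ and $(0,0,\Delta)$ show that

$$
T_{\nu,\eta}(0,0)\ge\max\{2\Delta\sqrt\nu,\ \tfrac12\Delta^2\eta\ln p\}.
$$

*Remark 4.3.* For $C^1$ mappings $g$ and $H$, the functions $v$ and $\tilde v$ in [10, Thm. 5.10] are $-T(-g(x),-H(x))$ and $-T_{\nu,\eta}(-g(x),-H(x))$. Since $\partial(-\phi)=-\partial\phi$, that theorem follows from Theorem 4.1 and Lemma 2.2.

## 5. Convergence to KKT-tuples

For $t=(\tau,\nu,\eta)\in\mathbb R^3_{++}$, the functions used in Algorithm 2.1 are

$$
\widetilde F_j(x;t)=\tilde\varphi_j(x;\tau)+\tilde\psi_j(x;\nu,\eta),\qquad j\in J.\tag{5.1}
$$

**Theorem 5.1.** *Let Assumption 1.1 hold and let $j\in J$. Then the three conclusions of Lemma 2.2 hold for each of the pairs $(F_j,\widetilde F_j)$, $(\varphi_j,\tilde\varphi_j)$, and $(\psi_j,\tilde\psi_j)$. Moreover, for all $x\in\mathbb R^n$ and $t\in\mathbb R^3_{++}$,*

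$$
0\le\widetilde F_j(x;t)-F_j(x)\le\tfrac12\tau p\ln2+2\Delta\sqrt\nu+\tfrac12\Delta^2\eta\ln p.\tag{5.2}
$$

*Proof.* On $Y=\mathbb R\times\mathbb R^p\times\mathbb S^p$, define

$$
\Phi_t(a,b,C)=\Big[\tfrac12C\bullet\bar\Sigma_0+\tfrac12W_\tau(RCR)\Big]+\Big[a+T_{\nu,\eta}\big(\bar\Sigma^{1/2}b,\bar\Sigma^{1/2}C\bar\Sigma^{1/2}\big)\Big].
$$

Define $\Phi$ by the same formula with $W$ and $T$ in place of $W_\tau$ and $T_{\nu,\eta}$. The arguments of $W_\tau$ and $T_{\nu,\eta}$, as well as the remaining terms, are linear in $(a,b,C)$. By Lemma 3.1 and Theorem 4.1, each bracket is therefore a convex smoothing of the corresponding part of $\Phi$. Hence $(\Phi_t)$ is a convex smoothing of $\Phi$, and its gap is the right-hand side of (5.2).

For $M_j=(a_j,b_j,C_j)$, Proposition 3.2, (3.2), (4.2), and (4.3) give $F_j=\Phi\circ M_j$ and $\widetilde F_j(\cdot;t)=\Phi_t\circ M_j$. We now apply Lemma 2.2 to the sum and to each bracket. ∎

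We can now prove the main theorem of [10].

**Theorem 5.2.** *Let Assumption 1.1 hold, and suppose that Algorithm 2.1 generates the sequence $(x^k,\vartheta^k)_{k\ge0}$. Then each of its accumulation points is a KKT-tuple of (1.1).*

*Proof.* The update rules imply $t^k\to0$ and $\varepsilon_k\to0$. Let $(x^k,\vartheta^k)\to(\bar x,\bar\vartheta)$ along a subsequence. By Theorem 5.1 and the finiteness of $J$, there is a further subsequence along which

$$
\widetilde F_j(x^k;t^k)\to F_j(\bar x),\qquad\nabla_x\widetilde F_j(x^k;t^k)\to z_j\in\partial F_j(\bar x)\qquad\text{for all }j\in J.
$$

Passing to the limit in (2.2), we obtain

$$
z_0+\sum_{j\ne0}\bar\vartheta_jz_j=0,\qquad\min\{-F_j(\bar x),\bar\vartheta_j\}=0\quad(j\ne0).
$$

The first equation gives the inclusion in (2.1). The second is equivalent to $F_j(\bar x)\le0$, $\bar\vartheta_j\ge0$, and $\bar\vartheta_jF_j(\bar x)=0$. ∎

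As in [10, Thm. 6.2], the theorem does not assert that the iterates or their accumulation points exist.

## 6. Conclusion

The convergence of the homotopy method of [10] rests on three properties of its smoothing functions, viewed as functions of the model coefficients: they are convex, smooth, and uniformly close to the exact value functions. Each property has a short direct proof. Under Assumption 1.1, any other convex smoothing of $\Phi$ may be substituted without changing the proof of Theorem 5.2.

## References

Statement and equation numbers for [10] refer to its revised manuscript, and those for [3, 16] refer to the arXiv versions.

[1] A. Beck and M. Teboulle, *Smoothing and first order methods: A unified framework*, SIAM J. Optim., 22 (2012), pp. 557–580.

[2] A. Ben-Tal and M. Teboulle, *Hidden convexity in some nonconvex quadratically constrained quadratic programming*, Math. Program., 72 (1996), pp. 51–63.

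[3] S. Burer and F. Kılınç-Karzan, *How to convexify the intersection of a second order cone and a nonconvex quadratic*, Math. Program., 162 (2017), pp. 393–429, arXiv:1406.1031.

[4] J. V. Burke and T. Hoheisel, *Epi-convergent smoothing with applications to convex composite functions*, SIAM J. Optim., 23 (2013), pp. 1457–1479.

[5] J. V. Burke, T. Hoheisel, and C. Kanzow, *Gradient consistency for integral-convolution smoothing functions*, Set-Valued Var. Anal., 21 (2013), pp. 359–376.

[6] X. Chen, *Smoothing methods for nonsmooth, nonconvex minimization*, Math. Program., 134 (2012), pp. 71–99.

[7] F. H. Clarke, *Optimization and Nonsmooth Analysis*, SIAM, Philadelphia, 1990.

[8] C. Davis, *All convex invariant functions of hermitian matrices*, Arch. Math., 8 (1957), pp. 276–278.

[9] J. Milz, *Topics in PDE-Constrained Optimization under Uncertainty and Uncertainty Quantification*, Dissertation, Technical University of Munich, 2021.

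[10] J. Milz and M. Ulbrich, *An approximation scheme for distributionally robust nonlinear optimization*, SIAM J. Optim., 30 (2020), pp. 1996–2025.

[11] J. Milz and M. Ulbrich, *An approximation scheme for distributionally robust PDE-constrained optimization*, SIAM J. Control Optim., 60 (2022), pp. 1410–1435.

[12] J. J. Moré and D. C. Sorensen, *Computing a trust region step*, SIAM J. Sci. Stat. Comput., 4 (1983), pp. 553–572.

[13] Yu. Nesterov, *Smoothing technique and its applications in semidefinite optimization*, Math. Program., 110 (2007), pp. 245–259.

[14] R. T. Rockafellar, *Convex Analysis*, Princeton University Press, Princeton, NJ, 1970.

[15] R. T. Rockafellar and R. J.-B. Wets, *Variational Analysis*, Springer, Berlin, 1998.

[16] J. O. Royset, *Consistent approximations in composite optimization*, 2022, arXiv:2201.05250.

[17] J. Xu, T. K. Pong, and Y. Zhang, *A smoothing extended sequential quadratic method for difference-of-convex optimization over a convex composite inequality constraint*, 2026, arXiv:2606.13343.

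[18] Y. Xu, W. Sun, and L. Qi, *A feasible direction method for the semidefinite program with box constraints*, Appl. Math. Lett., 24 (2011), pp. 1874–1881.
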